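\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{The Sum Capacity of the A-Channel at Loads Above 0.1922:\\
A Converse Tight to a Constant, and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the A-channel of Chang and Wolf, each of $K$ users sends one of $q$ symbols, and the receiver learns only which symbols were used. We determine the sum capacity of this channel, with a separate codebook for each user, to within an absolute constant for all $K$ and $q$ whose load $K/q$ is at least $\lambda_0=0.1921\ldots$ In particular, the capacity per alphabet symbol first reaches one bit at the load $\lambda_1=0.5809\ldots$ At loads strictly between $\lambda_0$ and $\lambda_1$, every asymptotically optimal input gives almost every user an essentially private symbol. The threshold $\lambda_0$ is sharp: at every smaller load the asymptotic capacity exceeds the formula that holds above $\lambda_0$, though by at most $0.5\%$. We also find, as the load tends to zero, the leading term of the loss caused by a common input distribution, the constraint used in unsourced random access. The converse rests on an entropy inequality for negatively associated binary random variables.
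\end{abstract}

\section{Introduction}\label{sec:intro}
Let $K$ users choose symbols $X_1,\dots,X_K$ from $[q]=\{1,\dots,q\}$, and let the receiver observe the set
\begin{equation}\label{eq:channel}
Y=\{X_1,\dots,X_K\}.
\end{equation}
This is the A-channel, which Chang and Wolf introduced in 1981~\cite{CW}. It models frequency signaling with energy detection. It is also the outer channel in concatenated schemes for unsourced random access~\cite{ACN,FJC}. Its sum capacity is the largest entropy of $Y$ under independent inputs. In other words, one asks how to throw $K$ independent balls into $q$ bins, each ball with its own distribution, so that the set of occupied bins has maximal entropy.

The regime in which $q\to\infty$ and the \emph{load} $K/q$ tends to $\lambda$ was studied by Wilhelmsson and Zigangirov~\cite{WZ} and by Bassalygo and Pinsker~\cite{BP1,BP2}; see also~\cite{GV,BR}. We measure information in nats and write $h$ for the binary entropy function. Uniform inputs achieve $h(1-e^{-\lambda})$ per alphabet symbol. Bassalygo and Pinsker showed that this is optimal for $\lambda\le\ln2$ if all users must have the same distribution, but only for $\lambda=\ln 2$ otherwise. A better rate is obtained by reserving one symbol for each user. This gives the lower bound $c(\lambda)$ in~\eqref{eq:c} below, which reaches one bit at
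\[
\lambda_1=\frac{2\ln2}{1+2\ln2}=0.5809\ldots
\]
To our knowledge this construction is also theirs, and we claim no novelty for it or for the value $\lambda_1$. The best earlier converse known to us counts the possible outputs and gives $h(\min\{\lambda,1/2\})$. The two bounds differ at every load in $(0,\lambda_1)$.

Lancho, Fengler and Polyanskiy~\cite{LFP} derived finite-blocklength achievability bounds for the unsourced A-channel with uniform inputs and applied them to group testing. They point out that neither the capacity of the A-channel nor its optimal input distribution is known for general $K$ and $q$.

We address both questions. There is an explicit threshold $\lambda_0=0.1921\ldots$ such that, whenever $K/q\ge\lambda_0$, the sum capacity lies between $q\,c(K/q)-B$ and $q\,c(K/q)$, where $B$ is an absolute constant. For $\lambda_0<\lambda<\lambda_1$, private symbols are necessary for asymptotic optimality. For $\lambda<\lambda_0$, we prove that the capacity per symbol is strictly larger than $c(\lambda)$. We do not determine it exactly there, but we locate it within $0.5\%$ and find its leading correction as $\lambda\to0$.

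A converse cannot treat the symbols separately. Each symbol can be occupied with probability close to $\min\{\lambda,1/2\}$, so the marginal entropies give nothing beyond the counting bound. What must be shown is that avoiding collisions makes the symbols dependent. We use the negative association of bin occupancies~\cite{JP,DR} to subtract the mutual informations of \emph{all} pairs of symbols from the marginal entropies. We then divide the gains and losses among the users and bound each user's balance.

\section{Capacity Framework}\label{sec:framework}
\begin{definition}[Sum capacity]
Let $p_{ja}=\PP[X_j=a]$. We write $C(K,q)$ for the maximum of $H(Y)$ over all independent inputs $X_1,\dots,X_K$, and $\cC(\lambda)$ for the limit of $C(K,q)/q$ as $q\to\infty$ and $K/q\to\lambda>0$.
\end{definition}

By the multiple-access coding theorem~\cite[Ch.~15]{CT}, $C(K,q)$ is the largest sum rate achievable with vanishing average error probability.

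The limit exists by the frequency-division argument of~\cite{BP1}. A $(K',q')$ system contains $\min\{\lfloor K'/K\rfloor,\lfloor(q'-1)/q\rfloor\}$ disjoint $(K,q)$ systems, with all other users sending one spare symbol. Hence the lower limit is at least $\min\{\lambda/K,1/q\}\,C(K,q)$ for every $(K,q)$, and therefore at least the upper limit.

Put $f(t)=h(1-e^{-t})$. This is the entropy of the occupancy of a bin that receives a Poisson number of balls with mean $t$.

\paragraph*{\textbf{Private-symbol inputs}}
User $j$ sends symbol $j$ with probability $p$. Otherwise it sends a uniform symbol from the \emph{pool} $\{K+1,\dots,q\}$. The associated rate is
\begin{equation}\label{eq:c}
c(\lambda)=\max_{0\le p\le1}\Bigl\{\lambda h(p)+(1-\lambda)f\Bigl(\frac{\lambda(1-p)}{1-\lambda}\Bigr)\Bigr\},\qquad 0<\lambda\le\lambda_1,
\end{equation}
and we set $c(\lambda)=\ln2$ for $\lambda>\lambda_1$.

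\paragraph*{\textbf{Parametric form}}
For a Lagrange multiplier $\theta\ge0$, let $v\in(0,1]$ be the solution of $\ln(1/v)=\theta(1+v)$. From now on, the following letters denote functions of $\theta$:
\begin{equation}\label{eq:param}
w=e^{-\theta},\quad \kappa=\theta v,\quad p=\frac{w}{1+w},\quad t=\ln(1+v),\quad g=f(t)-\theta t,\quad s=\ln(1+w)-g.
\end{equation}
The function $h(x)-\theta x$ has its maximum $g+s$ at $x=p$. Since $f'(x)=-e^{-x}\ln(e^x-1)$, the function $f(x)-\theta x$ has its maximum $g$ at $x=t$. Substituting these two bounds in~\eqref{eq:c} gives, for $\lambda\le\lambda_1$,
\begin{equation}\label{eq:dual}
c(\lambda)\le g+\lambda(\theta+s),\qquad\text{with equality at}\quad \lambda=\lambda(\theta)\triangleq\frac{t}{1-p+t}.
\end{equation}
The function $\lambda(\theta)$ decreases continuously from $\lambda(0)=\lambda_1$ to $0$. We define
\begin{equation}
\theta_0=\exp(e^{-\theta_0})=1.3097\ldots,\qquad \lambda_0=\lambda(\theta_0)=0.1921\ldots
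\end{equation}

\subsection{Non-Asymptotic Bounds}
Let $k=\kappa$ for $\theta\le5$ and $k=\theta w$ for $\theta>5$.

\begin{theorem}[Converse]\label{th:conv}
For all $K$, $q$ and $\theta\ge0$,
\begin{equation}
C(K,q)\le qg+K(\theta+s+\Delta),\qquad
\Delta=\begin{cases}0,&\theta\le\theta_0,\\ \frac14(k-s/k)^2,&\theta>\theta_0.\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{theorem}[Achievability]\label{th:ach}
There is an absolute constant $B$ such that $C(K,q)\ge q\,c(K/q)-B$ whenever $K/q\ge\lambda_0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

Together, these bounds give our main result.

\begin{corollary}[Capacity]\label{cor:cap}
For all $K$ and $q$ with $K/q\ge\lambda_0$,
\begin{equation}
q\,c(K/q)-B\le C(K,q)\le q\,c(K/q).
\end{equation}
In particular, $\cC(\lambda)=c(\lambda)$ for all $\lambda\ge\lambda_0$.
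\end{corollary}
\begin{IEEEproof}
If $K/q\le\lambda_1$, apply Theorem~\ref{th:conv} with $\lambda(\theta)=K/q$ and use~\eqref{eq:dual}. Otherwise use $H(Y)\le q\ln2$. The lower bound is Theorem~\ref{th:ach}.
\end{IEEEproof}

\begin{remark}
Since $p<1/2$ for $\theta>0$, we have $c(\lambda)<\ln2$ for $\lambda<\lambda_1$. Thus $\cC(\lambda)$ equals one bit if and only if $\lambda\ge\lambda_1$. The earlier bounds placed this saturation point in $[1/2,\lambda_1]$.
\end{remark}

\subsection{Asymptotic Analysis}
The restriction on the load in Corollary~\ref{cor:cap} cannot be weakened.

\begin{theorem}[Low load]\label{th:low}
For $0<\lambda<\lambda_0$,
\begin{equation}\label{eq:low}
c(\lambda)<\cC(\lambda)\le1.005\,c(\lambda).
\end{equation}
Moreover, $C(K,q)\le1.005\,q\,c(K/q)$ for all $K$ and $q$, and
\begin{equation}\label{eq:small}
\cC(\lambda)=h(1-e^{-\lambda})+\Bigl(\frac14+o(1)\Bigr)\lambda^3\ln^2\frac1\lambda\qquad\text{as }\lambda\to0.
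\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:low}.
\end{IEEEproof}

Between the two thresholds, all asymptotically optimal inputs resemble the private-symbol inputs.

\begin{theorem}[Optimal inputs]\label{th:inputs}
Let $\lambda=\lambda(\theta)\in(\lambda_0,\lambda_1)$. Consider independent inputs with $q\to\infty$, $K/q\to\lambda$ and $H(Y)/q\to\cC(\lambda)$. Outside a set of $o(q)$ users and $o(q)$ symbols, the following limits hold uniformly.
\begin{itemize}
\item Each user $j$ has a symbol $a(j)$ with $p_{j,a(j)}\to p$ and $\sum_{i\ne j}p_{i,a(j)}\to0$.
\item Each other symbol $b$ satisfies $\max_ip_{ib}\to0$ and $\sum_ip_{ib}\to t$.
\end{itemize}
Here $i$ ranges over all $K$ users.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:inputs}.
\end{IEEEproof}

\section{An Entropy Inequality}\label{sec:NA}
Random variables are \emph{negatively associated} if any two nondecreasing functions of disjoint subfamilies have nonpositive covariance~\cite{JP}. The bin counts of independent, not necessarily identically distributed, balls are negatively associated~\cite{DR}. Hence so are the indicators $Y_a=1\{a\in Y\}$. By induction, negative association implies
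\begin{equation}\label{eq:mgf}
\E\Bigl[e^{\sum_a\beta_aY_a}\Bigr]\le\prod_a\E\bigl[e^{\beta_aY_a}\bigr]\qquad\text{if all }\beta_a\ge0\text{ or all }\beta_a\le0.
\end{equation}
This is the usual route to Chernoff bounds in~\cite{DR}. We use it to bound the entropy. Write $d(\cdot\|\cdot)$ for the binary relative entropy.

\begin{lemma}\label{lem:NA}
If $Y_1,\dots,Y_q$ are negatively associated and take values in $\{0,1\}$, then
\begin{equation}
H(Y_1,\dots,Y_q)\le\sum_aH(Y_a)-\sum_{a<b}I(Y_a;Y_b).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $b$ and a value of $Y_b$ with positive probability. Let $P$ and $P'$ be the laws of $(Y_a)_{a<b}$ before and after conditioning on this value, with coordinate means $y_a$ and $y_a'$. Since $\operatorname{Cov}(Y_a,Y_b)\le0$, the differences $y_a'-y_a$ are all nonnegative or all nonpositive. For $\beta_a$ of that common sign, the Donsker--Varadhan variational formula and~\eqref{eq:mgf} give
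\[
D_{\rm KL}(P'\|P)\ge\sum_{a<b}\bigl(\beta_ay_a'-\ln\E[e^{\beta_aY_a}]\bigr).
\]
The supremum of the $a$-th term over that half-line is $d(y_a'\|y_a)$. Averaging over the value of $Y_b$ gives
\[
I(Y_b;Y_1,\dots,Y_{b-1})\ge\sum_{a<b}I(Y_a;Y_b).
\]
The chain rule completes the proof.
\end{IEEEproof}

We are not aware of an earlier statement of Lemma~\ref{lem:NA}. For bounds in the opposite direction under related hypotheses, see~\cite{ES} and the references there.

\section{The Cost of a Common Input Distribution}
The random codes of~\cite{LFP} give all users the same input distribution. For $\lambda\le\ln2$, the best asymptotic entropy per symbol under this constraint is $f(\lambda)$~\cite{BP2}. By Corollary~\ref{cor:cap}, the constraint costs exactly $c(\lambda)-f(\lambda)$ for $\lambda_0\le\lambda\le\ln2$. By~\eqref{eq:small}, it costs $(\frac14+o(1))\lambda^3\ln^2(1/\lambda)$ as $\lambda\to0$.

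\subsection{Numerical Results}
The table gives rates in bits per alphabet symbol and channel use.
\begin{center}
\begin{tabular}{l|cccc}
Load $\lambda$&0.2&0.3&0.4&0.5\\\hline
Common distribution, $f(\lambda)$&0.683&0.826&0.915&0.967\\
Capacity, $\cC(\lambda)$&0.691&0.842&0.937&0.988\\
Counting bound, $h(\lambda)$&0.722&0.881&0.971&1.000
\end{tabular}
\end{center}

\section{Conclusions}
We determined the sum capacity of the A-channel up to an absolute constant at all loads $K/q\ge\lambda_0$, and we described the asymptotically optimal inputs at loads in $(\lambda_0,\lambda_1)$. One private symbol per user stops being optimal exactly at $\lambda_0$. Below that load the exact value of $\cC(\lambda)$ remains open, within the range given by Theorem~\ref{th:low}.

\appendices
\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}
The cases $\theta=0$ and $q=1$ are trivial, so let $\theta>0$ and $q\ge2$. By continuity we may assume $0<p_{ja}<1$ for all $j$ and $a$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

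\subsection{Preliminaries}
From~\eqref{eq:param} we have $w=ve^\kappa$ and $\kappa e^\kappa=\theta e^{-\theta}$. Hence $\kappa$ increases on $(0,1]$, decreases on $[1,\infty)$, and satisfies $\kappa<0.28$. Also, $\kappa-w$ has the sign of $\theta-e^w$, which is the sign of $\theta-\theta_0$. Evaluating at the endpoints gives
\begin{equation}\label{eq:kappa}
\kappa>0.269\ \text{ on }[3/4,\theta_0],\qquad \kappa<0.27\ \text{ on }[\theta_0,\infty),\qquad \kappa<0.22\ \text{ on }[2,\infty).
\end{equation}
The function $\theta(1+w)^2$ is increasing, since its logarithmic derivative is $1/\theta-2/(1+e^\theta)>0$.

Let $\psi(x)=\ln(1+x)-x/(1+x)$. Then $\psi'(x)=x/(1+x)^2$, and $\psi$ is convex on $[0,1]$. Comparing derivatives gives
\begin{equation}\label{eq:psi}
\frac{x^2}{2(1+x)^2}\le\psi(x)\le\frac{x^2}{2(1+4x/3)},\qquad x\ge0.
\end{equation}
For the upper bound, the comparison is $(1+4x/3)^2\le(1+2x/3)(1+x)^2$.

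For $\rho>0$ define the nonnegative functions
\[
D(\rho)=d\Bigl(\frac{\rho}{1+\rho}\,\Big\|\,p\Bigr),\qquad \Gamma(\rho)=g-f(\ln(1+\rho))+\theta\ln(1+\rho).
\]
They vanish at $w$ and at $v$, respectively, and
\begin{equation}\label{eq:deriv}
D'(\rho)=\frac{\ln(\rho/w)}{(1+\rho)^2},\qquad \Gamma'(\rho)=\frac{\ln(\rho/v)+\theta(\rho-v)}{(1+\rho)^2}.
\end{equation}
For $y=\rho/(1+\rho)$, the definitions give
\begin{equation}\label{eq:id}
h(y)-\theta y-g=s-D(\rho)=\theta\psi(\rho)-\Gamma(\rho).
\end{equation}
Taking $\rho=v$ and then $\rho=w$, and using $e^x\ge ex$, we obtain
\begin{equation}\label{eq:s}
0<D(v)+\theta\psi(v)=s\le\theta\psi(w)\le\frac{\theta}{2e^{2\theta}+\frac83e^\theta}\le\frac3{20e}<\frac1{18}.
\end{equation}

\begin{lemma}\label{lem:union}
If $\pi_j\in[0,1]$ and $\delta=1-\prod_j(1-\pi_j)\le3/4$, then $\sum_j\pi_j^2\le\delta^2$.
\end{lemma}
\begin{IEEEproof}
By induction it suffices to treat two numbers. In that case
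\[
\delta^2-\pi_1^2-\pi_2^2=\pi_1\pi_2\bigl[2(1-\pi_1)(1-\pi_2)-\pi_1\pi_2\bigr].
\]
We have $(1-\pi_1)(1-\pi_2)\ge1/4$. Since $\pi_j(1-\pi_j)\le1/4$, this forces $\pi_1\pi_2\le1/4$, so the bracket is positive.
\end{IEEEproof}

\begin{lemma}\label{lem:corr}
Let two Bernoulli variables have means $y,y'\in(0,1/2]$ and covariance $-\xi\le0$. Put $u=1-y$ and $u'=1-y'$. Their mutual information is at least $\xi^2/(2yuy'u')$.
\end{lemma}
\begin{IEEEproof}
As a function of $\xi$, the mutual information satisfies $I(0)=I'(0)=0$ and
\[
I''(\xi)=\frac1{yy'-\xi}+\frac1{uu'-\xi}+\frac1{yu'+\xi}+\frac1{uy'+\xi}.
\]
This function is convex, and its derivative at $0$ is $(y^{-2}-u^{-2})(y'^{-2}-u'^{-2})\ge0$. Hence $I''(\xi)\ge I''(0)=1/(yuy'u')$ for $\xi\ge0$.
\end{IEEEproof}

\subsection{The Gain of a Symbol}
For a symbol $a$ and a user $j$, define
\[
y_a=\PP[Y_a=1],\quad m_a=\sum_jp_{ja},\quad r_a=\frac{y_a}{1-y_a},\quad o_{ja}=\frac{p_{ja}}{1-p_{ja}},\quad \varphi_{ja}=\frac{o_{ja}}{r_a}.
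\]
By independence, $\prod_j(1+o_{ja})=1+r_a$. It follows that $\sum_j\varphi_{ja}\le1$ and
\begin{equation}\label{eq:waste}
m_a-y_a=\psi(r_a)-\sum_j\psi(o_{ja}).
\end{equation}
The union bound gives $m_a\ge y_a$. The \emph{gain} of $a$ is
\begin{equation}\label{eq:gain}
G_a\triangleq h(y_a)-\theta m_a-g=s-D(r_a)-\theta(m_a-y_a)\le s.
\end{equation}
Call $a$ \emph{light} if $y_a\le2/3$. For a light symbol, put
\[
\hat r_a=\min\{r_a,w\},\qquad x_{ja}=\hat r_a\varphi_{ja}^2,\qquad S_a=\sum_jx_{ja},\qquad G_{ja}=G_a^+\,\frac{x_{ja}}{S_a}.
\]
Then $0<S_a\le\hat r_a\le w$. The number $G_{ja}$ is the share of the gain assigned to user $j$. The number $x_{ja}$ will measure the dependence that user $j$ creates through symbol $a$. In the next two lemmas we omit the index $a$.

\begin{lemma}\label{lem:symbol}
For a light symbol, with $z=1+4S/3$ and $\sigma=S/z$,
\begin{align}
G&\le\tfrac12\theta\hat r\sigma-\Gamma(\hat r),\label{eq:A}\\
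G&\le s-D(\hat r)-\frac{\theta\hat r(\hat r-S)}{2(1+\hat r)^2}.\label{eq:B}
\end{align}
\end{lemma}
\begin{IEEEproof}
The function $\rho\mapsto\prod_j(1+\rho\varphi_j)$ is convex and agrees with $1+\rho$ at $0$ and at $r$. So it is at most $1+\rho$ on $[0,r]$. Put
\[
W(\rho)=\psi(\rho)-\sum_j\psi(\rho\varphi_j),\qquad \pi_j=\frac{\rho\varphi_j}{1+\rho\varphi_j}.
\]
For $\rho\le r$ we have $1-\prod_j(1-\pi_j)\le\rho/(1+\rho)\le2/3$. Lemma~\ref{lem:union} then gives
\[
\rho W'(\rho)=\Bigl(\frac{\rho}{1+\rho}\Bigr)^2-\sum_j\pi_j^2\ge0.
\]
Also $D(\hat r)\le D(r)$. Writing $\hat o_j=\hat r\varphi_j$, we obtain from~\eqref{eq:id}, \eqref{eq:waste} and~\eqref{eq:gain} that
\begin{equation}\label{eq:cap}
G\le s-D(\hat r)-\theta W(\hat r)=\theta\sum_j\psi(\hat o_j)-\Gamma(\hat r).
\end{equation}

The function $\chi(x)=x/(1+4x/3)$ is concave and vanishes at $0$. Moreover, $\sum_j\varphi_j\le1$ and $\sum_j\varphi_j\hat o_j=S$. By~\eqref{eq:psi} and Jensen's inequality,
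\[
\sum_j\psi(\hat o_j)\le\frac{\hat r}2\sum_j\varphi_j\chi(\hat o_j)\le\frac{\hat r}2\chi(S).
\]
This proves~\eqref{eq:A}.

Since $\sum_j\hat o_j^2=\hat rS$, inequality~\eqref{eq:B} follows from~\eqref{eq:cap} and
\begin{equation}\label{eq:coll}
\psi(\hat r)-\sum_j\psi(\hat o_j)\ge\frac{\hat r^2-\sum_j\hat o_j^2}{2(1+\hat r)^2}.
\end{equation}
To prove~\eqref{eq:coll}, we may assume $\prod_j(1+\hat o_j)=1+\hat r$. Indeed, we can append $n$ equal numbers to the list $(\hat o_j)$ to reach this equality, and their contributions to both sums vanish as $n\to\infty$.

Let $N$ be a sum of independent Bernoulli variables with odds $\hat o_j$. Put $e_1=\sum_j\hat o_j$ and $e_2=\sum_{i<j}\hat o_i\hat o_j$, so that $e_1+e_2\le\hat r$. As in~\eqref{eq:waste}, the left side of~\eqref{eq:coll} equals
\[
\E[N]-\PP[N\ge1]\ge\PP[N\ge2]=\frac{\hat r-e_1}{1+\hat r}.
\]
The numerator on the right side is $\hat r^2-e_1^2+2e_2\le2(1+\hat r)(\hat r-e_1)$. This proves~\eqref{eq:coll}.
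\end{IEEEproof}

For $T\ge0$, define the convex increasing function
\begin{equation}\label{eq:Psi}
\Psi(T)=\min_{0\le A\le T}\{A^2+0.3\kappa(T-A)\}=
\begin{cases}T^2,&T\le0.15\kappa,\\0.3\kappa T-0.0225\kappa^2,&T\ge0.15\kappa.\end{cases}
\end{equation}

\begin{lemma}\label{lem:share}
For a light symbol and every user $j$,
\begin{equation}\label{eq:sh0}
0\le G_j\le\min\{s,\,kx_j/2\}.
\end{equation}
If $3/4\le\theta\le\theta_0$ and $x_j\le\kappa$, then also
\begin{align}
G_j&\le\kappa x_j/2-0.09x_j^2,\label{eq:sh1}\\
G_j&\le s-\Psi(\kappa-x_j).\label{eq:sh2}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $v\le\rho\le w$, we have $\ln(\rho/v)\ge(\rho-v)/\rho$ and $\theta\rho\ge\kappa$. Hence~\eqref{eq:deriv} gives
\[
\Gamma(\rho)\ge\frac{(1+\kappa)(\rho-v)^2}{2w(1+w)^2}.
\]
Insert this in~\eqref{eq:A}, maximize over $\hat r-v$, and use $\theta w=\kappa e^\kappa$. With $\Lambda=\theta(1+w)^2e^\kappa/(1+\kappa)$, the result is
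\begin{equation}\label{eq:Lam}
G\le\frac{\kappa\sigma}2+\frac{\kappa\Lambda\sigma^2}8=\frac{\kappa S}2-\kappa S\sigma\Bigl(\frac23-\frac{\Lambda}{8z}\Bigr).
\end{equation}
This also holds when $\hat r<v$, since~\eqref{eq:A} then gives $G\le\kappa\sigma/2$.

We have $e^\kappa/(1+\kappa)<1.034$, and $\theta(1+w)^2$ is increasing. Therefore $\Lambda<16/3$ for $\theta\le5$, and $\Lambda<2.2$ for $\theta\le\theta_0$. So $G\le\kappa S/2$ for $\theta\le5$. For $\theta>5$, \eqref{eq:A} gives $G\le\theta wS/2$. Together with $G\le s$, this proves~\eqref{eq:sh0}.

Now let $3/4\le\theta\le\theta_0$. The function $\omega(S)=\sigma(2/3-0.275/z)$ is increasing. For $S\le\kappa$ we have $1\le z\le1.374$. The ratio $\omega(S)/S=2/(3z)-0.275/z^2$ is concave in $1/z$ and exceeds $0.339$ at both ends of this interval. Hence $\omega(S)\ge0.339\min\{S,\kappa\}$ for all $S$. By~\eqref{eq:kappa} and~\eqref{eq:Lam},
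\[
G^+/S\le\kappa/2-0.09\min\{S,\kappa\}.
\]
Since $x_j\le\min\{S,\kappa\}$, this proves~\eqref{eq:sh1}.

For~\eqref{eq:sh2}, we first show that, for $0\le S\le\kappa$ and $S\le\rho\le w$,
\begin{equation}\label{eq:J}
J(\rho)\triangleq D(\rho)+\frac{\theta\rho(\rho-S)}{2(1+\rho)^2}\ge\Psi(\kappa-S).
\end{equation}
Differentiation gives $J'(\rho)\le(\ln(\rho/w)+\theta\rho)/(1+\rho)^2$, which is nonpositive for $\rho\le v$. So we may assume $\rho\ge v$, and then $\theta\rho\ge\kappa$. Let $\rho'=\min\{\rho,\kappa\}$. Since $(\rho-S)/(1+\rho)^2$ increases on $[S,1]$, the second term of $J$ is at least
\[
\frac{\kappa(\rho'-S)}{2(1+\kappa)^2}\ge0.3\kappa(\rho'-S).
\]
The hypothesis $\theta\le\theta_0$ means that $\kappa\le w$. Hence~\eqref{eq:deriv} gives
\[
D(\rho)\ge\int_{\rho'}^{\kappa}\frac{1-\xi/\kappa}{(1+\kappa)^2}\,d\xi=\frac{(\kappa-\rho')^2}{2\kappa(1+\kappa)^2}\ge(\kappa-\rho')^2.
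\]
Taking $A=\kappa-\rho'$ in~\eqref{eq:Psi} proves~\eqref{eq:J}.

Let $\gamma(x)=s-\Psi((\kappa-x)^+)$. This function is concave and nondecreasing. By~\eqref{eq:psi} and~\eqref{eq:s}, $s$ is at least the value of $J(v)$ for $S=0$, so $\gamma(0)\ge0$. By~\eqref{eq:B}, \eqref{eq:J} and $G\le s$, we have $G^+\le\gamma(S)$. Concavity now gives $G_j\le\gamma(S)x_j/S\le\gamma(x_j)$, which is~\eqref{eq:sh2}.
\end{IEEEproof}

\subsection{The Loss of a Pair of Symbols}
For $a\ne b$, we have $1-p_{ja}-p_{jb}=(1-p_{ja})(1-p_{jb})(1-o_{ja}o_{jb})$. Hence $o_{ja}o_{jb}\le1$ and
\[
\operatorname{Cov}(Y_a,Y_b)=-(1-y_a)(1-y_b)\delta_{ab},\qquad \delta_{ab}=1-\prod_j(1-o_{ja}o_{jb}).
\]

\begin{lemma}\label{lem:pair}
Let $a\ne b$ be light. If $\delta_{ab}>3/4$, then $I(Y_a;Y_b)\ge1/18$. Otherwise,
\[
I(Y_a;Y_b)\ge\frac12\sum_jx_{ja}x_{jb}.
\]
\end{lemma}
\begin{IEEEproof}
In the first case the covariance has absolute value at least $1/12$. Pinsker's inequality gives $I(Y_a;Y_b)\ge8\operatorname{Cov}(Y_a,Y_b)^2\ge1/18$.

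In the second case, multiply $Y_a$ and $Y_b$ by independent Bernoulli variables so that their odds become $\hat r_a$ and $\hat r_b$. The new means are at most $1/2$. The new correlation coefficient is $-\delta_{ab}\sqrt{\hat r_a\hat r_b}/(r_ar_b)$. Data processing and Lemmas~\ref{lem:corr} and~\ref{lem:union} give
\[
I(Y_a;Y_b)\ge\frac{\hat r_a\hat r_b}{2r_a^2r_b^2}\,\delta_{ab}^2\ge\frac{\hat r_a\hat r_b}{2r_a^2r_b^2}\sum_jo_{ja}^2o_{jb}^2=\frac12\sum_jx_{ja}x_{jb}.
\]
\end{IEEEproof}

For $\cA\subseteq[q]$, let
\[
R(\cA)=\sum_{a\in\cA}G_a-\sum_{a,b\in\cA,\ a<b}I(Y_a;Y_b).
\]
Since $\sum_am_a=K$, Lemma~\ref{lem:NA} gives $H(Y)\le qg+\theta K+R([q])$.

Start from $\cA=[q]$ and delete the symbols that are not light. Each of them has $D(r_a)\ge2(2/3-1/2)^2=1/18$, and so $G_a\le s-1/18$. Then, while some remaining pair has $\delta_{ab}>3/4$, delete one member of that pair. By~\eqref{eq:gain} and Lemma~\ref{lem:pair}, every deletion of either kind increases $R$ by at least $1/18-s>0$. For the final set $\cA$, Lemma~\ref{lem:pair} yields
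\begin{equation}\label{eq:master}
H(Y)\le qg+\theta K+\sum_jF_j-\sum_{a\in\cA}G_a^--\Bigl(\frac1{18}-s\Bigr)(q-|\cA|),
\end{equation}
where
\[
F_j=\sum_{a\in\cA}G_{ja}-\frac12\sum_{a,b\in\cA,\ a<b}x_{ja}x_{jb}.
\]

\subsection{The Balance of a User}\label{app:user}
It remains to show that $F_j\le s+\Delta$. We may assume that $\cA$ is nonempty. Let $N_j$ be a sum of independent Bernoulli variables with means $G_{ja}/s$, $a\in\cA$, and put $\nu=2s/k^2$. By~\eqref{eq:sh0} we have $x_{ja}\ge2G_{ja}/k$, and therefore
\begin{equation}\label{eq:bonf}
F_j\le s\,\E\Bigl[N_j-\nu\binom{N_j}2\Bigr].
\end{equation}

\paragraph*{\textbf{Case $\theta>\theta_0$}}
The maximum of $s[n-\nu n(n-1)/2]$ over real $n$ is $s+\frac14(k-s/k)^2$, as required.

\paragraph*{\textbf{Case $\theta\le3/4$}}
Here $v>0.36$, because $\ln(1/0.36)>0.75\cdot1.36$. Convexity of $\psi$ gives
\[
\theta\psi(v)=\kappa\,\frac{\psi(v)}v\ge0.118\kappa\ge0.42\kappa^2.
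\]
Substituting $\rho=we^{-\tau}$ in the integral of~\eqref{eq:deriv} gives
\[
D(v)=\int_0^\kappa\frac{\tau\rho}{(1+\rho)^2}\,d\tau\ge\frac{\kappa^2v}{2(1+v)^2}\ge0.09\kappa^2.
\]
By~\eqref{eq:s}, $s\ge0.51\kappa^2$, so $\nu\ge1.02$. Thus $n-\nu\binom n2$ equals $1$ at $n=1$ and is at most $0.98$ at every other integer $n\ge0$. Hence $F_j\le s$.

\paragraph*{\textbf{Case $3/4<\theta\le\theta_0$}}
Let $a\in\cA$ maximize $x_{ja}$. If $x_{ja}\ge\kappa$, then~\eqref{eq:sh0} gives $G_{jb}\le x_{ja}x_{jb}/2$ for every other $b\in\cA$. Hence $F_j\le G_{ja}$.

Otherwise put $T=\kappa-x_{ja}$, $\Sigma_1=\sum_{b\ne a}x_{jb}$ and $\Sigma_2=\sum_{b\ne a}x_{jb}^2$, with $b$ ranging over $\cA$. By~\eqref{eq:sh1},
\[
F_j-G_{ja}\le\tfrac12T\Sigma_1-\tfrac14\Sigma_1^2+0.16\,\Sigma_2.
\]
We have both $\Sigma_2\le\Sigma_1^2$ and $\Sigma_2\le(\kappa-T)\Sigma_1$. Using each bound in turn and maximizing over $\Sigma_1$, we get
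\begin{equation}\label{eq:two}
F_j-G_{ja}\le\min\bigl\{T^2/1.44,\ (0.16\kappa+0.34T)^2\bigr\}.
\end{equation}
The right side is at most $0.99\Psi(T)$. This is clear for $T\le0.15\kappa$. Beyond that point $\Psi$ is affine and both quadratics are convex. It therefore suffices to check the first quadratic at the ends of $[0.15\kappa,0.32\kappa]$ and the second at the ends of $[0.32\kappa,\kappa]$. In units of $\kappa^2$, the values are as follows.
\begin{center}
\begin{tabular}{c|ccc}
$T/\kappa$&$0.15$&$0.32$&$1$\\\hline
$T^2/1.44$&$<0.0157$&$<0.0712$&\\
$(0.16\kappa+0.34T)^2$&&$<0.0723$&$0.25$\\
$\Psi(T)$&$0.0225$&$0.0735$&$0.2775$
\end{tabular}
\end{center}
By~\eqref{eq:sh2}, $\Psi(T)\le s-G_{ja}$. So, whatever the size of $x_{ja}$,
\begin{equation}\label{eq:slack}
s-F_j\ge0.01\,(s-G_{ja})\ge0.
\end{equation}
In view of~\eqref{eq:master}, the three cases prove Theorem~\ref{th:conv}.

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}
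First let $K/q=\lambda(\theta)$ with $0\le\theta\le\theta_0$, so that $0.187\le t\le\ln2$. Use the private-symbol inputs with parameter $p$. Let $L=q-K$, let $N$ be the number of users who choose the pool, and let $U$ be the set of occupied pool symbols. Then $N$ is binomial with mean $\mu=K(1-p)=Lt$, and
\[
H(Y)=Kh(p)+H(U|N).
\]
Let $Q$ be the law of $(N,U)$ when $N$ is instead Poisson with mean $\mu$, with the same conditional law of $U$ given $N$. Under $Q$, the pool counts are independent Poisson variables with mean $t$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
H(U|N)=\E[-\ln Q(U)]-\E[-\ln Q(N)]-\E[\ln Q(N|U)],
\end{equation}
where expectations are under the true law. We bound the three terms, writing $y=1-e^{-t}>0.17$.

We have $-\ln Q(U)=Lt+|U|\ln(1/v)$ with $v\le1$. Each pool symbol is occupied with probability $1-(1-(1-p)/L)^K\ge y$. Hence $\E[-\ln Q(U)]\ge Lf(t)$.

Stirling's bound $\ln n!\le n\ln n-n+1+\frac12\ln(n+1)$ gives
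\[
-\ln Q(n)\le\frac{(n-\mu)^2}\mu+1+\frac12\ln(n+1).
\]
Since $\operatorname{Var}N\le\mu\le L$, we get $\E[-\ln Q(N)]\le2+\frac12\ln(L+1)$.

For the third term we use the Kolmogorov--Rogozin inequality~\cite[Ch.~III]{Pet}. It states that if $n$ independent integer-valued variables have all their atoms at most $1-\eta$, then every atom of their sum is at most $B_0/\sqrt{n\eta}$, with $B_0$ absolute. Under $Q$ and given $U$, the variable $N$ is a sum of $|U|$ independent Poisson variables conditioned to be positive. Their largest atom is $t/(e^t-1)<0.91$. Hence $Q(N|U)\le B_1/\sqrt{|U|+1}$ with $B_1$ absolute. By~\eqref{eq:mgf},
\[
\E\Bigl[\frac1{|U|+1}\Bigr]=\int_0^1\E[\xi^{|U|}]\,d\xi\le\int_0^1(1-y+y\xi)^L\,d\xi\le\frac1{(L+1)y}.
\]
Jensen's inequality gives $\E[\ln Q(N|U)]\le\ln B_1-\frac12\ln((L+1)y)$.

The terms in $\ln(L+1)$ cancel in~\eqref{eq:bayes}. Thus $H(Y)\ge Kh(p)+Lf(t)-B_2=q\,c(K/q)-B_2$, with $B_2$ absolute.

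Now let $K/q>\lambda_1$. Alphabets with $q\le3$ are absorbed in $B$, so let $q\ge4$. Put $K'=\lfloor\lambda_1(q-1)\rfloor$, so that $K'/(q-1)\in[\lambda_0,\lambda_1]$. Apply the first part to $K'$ users and $q-1$ symbols, and let the other users always send symbol $q$. By~\eqref{eq:dual}, the slope of $c$ on $[\lambda_0,\lambda_1]$ is less than $2$. Hence $H(Y)\ge(q-1)\ln2-2-B_2$.

\section{Proof of Theorem~\ref{th:low}}\label{app:low}
\subsection{Upper Bounds}
Let $\theta>\theta_0$. By~\eqref{eq:psi} and~\eqref{eq:s},
\[
s\le\theta w^2/2\le\theta^2w^2e^{-2\kappa}=\kappa^2\le k^2.
\]
So $0\le k-s/k\le k$. For $\theta\ge2$ we have $k<0.22$. For $\theta_0<\theta<2$, the same two displays give
\[
s\ge\frac{\kappa^2}{2\theta(1+v)^2}\ge\frac{\kappa^2}{2\theta(1+w)^2}\ge\frac{\kappa^2}{5.2},
\]
and hence $k-s/k\le0.27(1-1/5.2)<0.22$. Thus $\Delta\le0.0121$ for all $\theta$.

By~\eqref{eq:dual} and $g\ge0$, the ratio $c(\lambda)/\lambda$ is nonincreasing. Its value at $\lambda_0$ exceeds $2.43$. Theorem~\ref{th:conv} with $\lambda(\theta)=K/q<\lambda_0$ therefore gives
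\[
C(K,q)\le q\,c(K/q)+K\Delta\le1.005\,q\,c(K/q).
\]
Larger loads are covered by Corollary~\ref{cor:cap}.

Now let $\lambda=\lambda(\theta)\to0$ and $\ell=\ln(1/\lambda)$. Then $v\sim w\sim\lambda$ and $\theta\sim\ell$, so $k\sim\lambda\ell$. Hence
\[
\cC(\lambda)\le c(\lambda)+(\tfrac14+o(1))\lambda^3\ell^2.
\]
Next apply~\eqref{eq:dual} with the multiplier for which $t=\lambda$. For that multiplier, $g+\theta\lambda=f(\lambda)$ and $s\le\theta w^2/2=O(\lambda^2\ell)$. So $c(\lambda)\le f(\lambda)+O(\lambda^3\ell)$. This proves the upper bound in~\eqref{eq:small}.

\subsection{Inputs with Several Preferred Symbols}
\begin{lemma}\label{lem:block}
Let $m$ be a positive integer with $m\lambda<1$. Let $\alpha_i,b_i\ge0$ for $i\in[m]$ and $b_0\ge0$ satisfy $\sum_i\alpha_i<1$ and
\[
\lambda\sum_{i=1}^m(\alpha_i+b_i)+(1-m\lambda)b_0=\lambda.
\]
Let $V\subseteq[m]$ be the union of two independent random sets. The first equals $\{i\}$ with probability $\alpha_i$ and is otherwise empty. The second contains each $i$ independently with probability $1-e^{-b_i}$. Then
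\[
\cC(\lambda)\ge\lambda H(V)+(1-m\lambda)f(b_0).
\]
\end{lemma}
\begin{IEEEproof}
Assign disjoint blocks of $m$ symbols to the users. Give weight $b_i$ to the $i$-th symbol of each block and weight $b_0$ to each remaining symbol. The total weight is $\mu=K(1-\sum_i\alpha_i)+o(q)$. Each user sends the $i$-th symbol of its block with probability $\alpha_i$. Otherwise it draws a symbol from $[q]$ with probability proportional to the weights.

Realize these draws as the first $N$ terms of an i.i.d.\ sequence, where $N$ is the number of users who draw. Define $Y'$ like $Y$, but using the first $N'$ terms, where $N'$ is an independent Poisson variable with mean $\mu$. Then $\E|Y\triangle Y'|\le\E|N-N'|=o(q)$. By subadditivity of entropy and concavity of $h$,
\[
|H(Y)-H(Y')|\le H(Y\triangle Y')=o(q).
\]
In $Y'$, the blocks and the remaining symbols are independent. Hence $H(Y')=KH(V)+(q-mK)f(b_0)$.
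\end{IEEEproof}

\subsection{Strict Improvement Below $\lambda_0$}
Let $\lambda=\lambda(\theta)$ with $\theta>\theta_0$, so that $\kappa>w$. For small $\tau>0$, apply Lemma~\ref{lem:block} with $m=2$ and
\[
\alpha_1=p,\quad b_1=0,\quad \alpha_2=(1-p)(1-e^{-\tau}),\quad b_2=t-\alpha_2,\quad b_0=t.
\]
Conditioning on the first symbol gives $H(V)=h(p)+pf(b_2)+(1-p)f(b_2+\tau)$. Since $f'(t)=\theta$ and $f''(t)=-\theta-1/v$, Taylor expansion gives
\begin{align*}
H(V)&=h(p)+f(t)+\frac{(1-p)\tau^2}2\bigl(f'(t)+pf''(t)\bigr)+O(\tau^3)\\
&=h(p)+f(t)+\frac{(1-p)^2(\kappa-w)}{2v}\,\tau^2+O(\tau^3).
\end{align*}
Hence $\cC(\lambda)>\lambda h(p)+(1-\lambda)f(t)=c(\lambda)$. This completes the proof of~\eqref{eq:low}.

\subsection{The Lower Bound in \eqref{eq:small}}
Let $\lambda\to0$, $\ell=\ln(1/\lambda)$, $m=\lfloor\ell^3\rfloor$ and $\alpha=\lambda/\ell$. Apply Lemma~\ref{lem:block} with $\alpha_i=\alpha$, $b_i=\lambda-\alpha$ and $b_0=\lambda$. Write $V_i=1\{i\in V\}$. Then $H(V_i)=f(\lambda-\alpha-\ln(1-\alpha))$. Since $f'\sim\ell$ uniformly on $[\lambda,2\lambda]$,
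\[
\sum_iH(V_i)=mf(\lambda)+(1+o(1))\frac{m\alpha^2\ell}2=mf(\lambda)+(\tfrac12+o(1))\lambda^2\ell^2.
\]
Let $\eta=1-e^{-(\lambda-\alpha)}\sim\lambda$, and let $\E_0$ denote expectation under independent Bernoulli$(\eta)$ coordinates. With respect to that law, $(V_1,\dots,V_i)$ has density
\[
Z_i=1-i\alpha+\frac\alpha\eta(V_1+\dots+V_i)\ge1-m\alpha.
\]
By Bayes' rule, $\PP[V_{i+1}=1\mid V_1,\dots,V_i]=\eta+(1-\eta)\alpha/Z_i$. For small $\lambda$ this lies in $[\eta,1/2]$, where $d(x\|x')\le(x-x')^2/(2\eta(1-\eta))$. Therefore
\[
I(V_{i+1};V_1,\dots,V_i)\le\frac{\alpha^2}{2\eta}\,\E_0\Bigl[\frac{(Z_i-1)^2}{Z_i}\Bigr]\le\frac{i\alpha^4}{2\eta^2(1-m\alpha)}.
\]
These bounds, summed over $i<m$, total $(\frac14+o(1))\lambda^2\ell^2$. The chain rule gives $H(V)\ge mf(\lambda)+(\frac14+o(1))\lambda^2\ell^2$, and Lemma~\ref{lem:block} completes the proof.

\section{Proof of Theorem~\ref{th:inputs}}\label{app:inputs}
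Here $0<\theta<\theta_0$, so $k=\kappa<w$. A sufficiently small perturbation makes all $p_{ja}$ lie in $(0,1)$ without affecting the hypothesis or the conclusion. Below, ``most'' means all but $o(q)$, and limits are uniform over the indices retained.

By~\eqref{eq:dual}, $H(Y)=qg+K(\theta+s)+o(q)$. Since $F_j\le s$, inequality~\eqref{eq:master} gives
\begin{equation}\label{eq:stab}
\sum_j(s-F_j)=o(q),\qquad\sum_{a\in\cA}G_a^-=o(q),\qquad q-|\cA|=o(q).
\end{equation}
By Markov's inequality, $F_j\to s$ for most users.

For these users, $\max_aG_{ja}\to s$. If $\theta>3/4$, this follows from~\eqref{eq:slack}. If $\theta\le3/4$, then~\eqref{eq:bonf} and $\nu\ge1.02$ force $\PP[N_j=1]\to1$. Expanding the square of this probability gives
\[
\PP[N_j=1]^2\le\max_aG_{ja}/s+2\,\PP[N_j=0]\,\PP[N_j=2],
\]
and the claim follows.

Let $a=a(j)$ attain the maximum. Then $G_a\to s$ and $x_{ja}/S_a\to1$. By~\eqref{eq:gain}, $r_a\to w$ and $m_a\to p$. By~\eqref{eq:B}, $S_a\to w$. Hence $x_{ja}\to w$ and $\varphi_{ja}\to1$. It follows that $o_{ja}\to w$, so $p_{ja}\to p$ and $m_a-p_{ja}\to0$. This is the first assertion.

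For the same users, \eqref{eq:sh0} gives
\[
F_j\le s-\frac12\bigl(x_{j,a(j)}-\kappa\bigr)\sum_{b\in\cA\setminus\{a(j)\}}x_{jb}.
\]
Since $w>\kappa$, the last sum tends to $0$. Each of the $o(q)$ other users satisfies $\sum_{b\in\cA}x_{jb}\le3$, because $x_{jb}\le o_{jb}\le3p_{jb}$ for light $b$. So the numbers $S_b$, over the symbols $b\in\cA$ not of the form $a(j)$, sum to $o(q)$.

Together with~\eqref{eq:stab}, this shows that most such symbols have $S_b\to0$ and $G_b\ge-o(1)$. By~\eqref{eq:A}, $\Gamma(\hat r_b)\to0$, so $\hat r_b\to v$. Since $v<w$, eventually $r_b=\hat r_b$. Finally, $\sum_io_{ib}^2=r_bS_b\to0$. Therefore $\max_ip_{ib}\to0$ and
\[
m_b=\ln(1+r_b)-\sum_i\psi(o_{ib})\to t.
\]
This is the second assertion.

\begin{thebibliography}{14}
\bibitem{CW} S.-C. Chang and J. K. Wolf, ``On the $T$-user $M$-frequency noiseless multiple-access channel with and without intensity information,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, pp.~41--48, 1981.

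\bibitem{ACN} V. K. Amalladinne, J.-F. Chamberland, and K. R. Narayanan, ``A coded compressed sensing scheme for unsourced multiple access,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~10, pp.~6509--6533, 2020.

\bibitem{FJC} A. Fengler, P. Jung, and G. Caire, ``SPARCs for unsourced random access,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~10, pp.~6894--6915, 2021.

\bibitem{WZ} L. Wilhelmsson and K. Sh. Zigangirov, ``On the asymptotic capacity of a multiple-access channel,'' \emph{Probl. Inf. Transm.}, vol.~33, no.~1, pp.~9--16, 1997.

\bibitem{BP1} L. A. Bassalygo and M. S. Pinsker, ``Evaluation of the asymptotics of the summarized capacity of an $M$-frequency $T$-user noiseless multiple-access channel,'' \emph{Probl. Inf. Transm.}, vol.~36, no.~2, pp.~91--97, 2000.

\bibitem{BP2} L. A. Bassalygo and M. S. Pinsker, ``Calculation of the asymptotically optimal capacity of a $T$-user $M$-frequency noiseless multiple-access channel,'' in \emph{Numbers, Information and Complexity}. Boston, MA: Springer, 2000, pp.~177--180.

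\bibitem{GV} P. Gober and A. J. Han Vinck, ``Note on `On the asymptotic capacity of a multiple-access channel' by L. Wilhelmsson and K. Sh. Zigangirov,'' \emph{Probl. Inf. Transm.}, vol.~36, no.~1, pp.~19--22, 2000.

\bibitem{BR} L. A. Bassalygo and V. V. Rykov, ``Multiple-access hyperchannel,'' \emph{Probl. Inf. Transm.}, vol.~49, no.~4, pp.~299--307, 2013.

\bibitem{LFP} A. Lancho, A. Fengler, and Y. Polyanskiy, ``Finite-blocklength results for the A-channel: Applications to unsourced random access and group testing,'' arXiv:2210.01951, 2022.

\bibitem{JP} K. Joag-Dev and F. Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol.~11, no.~1, pp.~286--295, 1983.

\bibitem{DR} D. Dubhashi and D. Ranjan, ``Balls and bins: A study in negative dependence,'' \emph{Random Struct. Algorithms}, vol.~13, no.~2, pp.~99--124, 1998.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. New York, NY: Wiley, 2006.

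\bibitem{ES} R. Eldan and O. Shamir, ``Log concavity and concentration of Lipschitz functions on the Boolean hypercube,'' arXiv:2007.13108, 2020.

\bibitem{Pet} V. V. Petrov, \emph{Sums of Independent Random Variables}. Berlin: Springer, 1975.
\end{thebibliography}
\end{document}
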